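# Fixed vs Random Lags: Provable Recovery of Non-Gaussian Worlds by Gaussian Joint Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint-embedding methods such as LeJEPA align the embeddings of two frames while constraining the embedding to be standard Gaussian. This objective is known to recover latent factors that are Gaussian and evolve at nearly equal speeds. Whether it can recover factors with other distributions, nonlinear dynamics and unrelated speeds has remained open. We show that it can, provided the lag between the frames is drawn uniformly from a long window. For any independent, exponentially mixing scalar diffusions, optimal encoders converge, as the window grows, to a rotation of the individually Gaussianized factors. Under a Lipschitz condition, the convergence is exponentially fast and sufficiently fast nuisance is discarded. The result follows from a sharp bound on the integrated autocorrelation of a Gaussian embedding. Both ingredients of the objective matter. Whitening fails under every lag distribution once two speeds differ by a factor above 2. With a short fixed lag, the Gaussian constraint tolerates a factor of 3 and fails above 4.

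## 1 Introduction

A useful world model should expose the degrees of freedom that generate the observations. Joint-embedding methods try to find them by mapping two frames of a trajectory to nearby points. A constant encoder does this perfectly, so the distribution of the embedding must also be constrained. Two kinds of constraint are in common use.

### 1.1 The whitening approach

Slow feature analysis [1] and VICReg [2] constrain the covariance of the embedding. Under exact whitening, the optimum consists of the slowest eigenfunctions of the dynamics. The square of a slow factor can be slower than another factor, in which case the encoder represents the first factor twice and loses the second. Spectral methods for source separation therefore select or remove eigenfunctions in an extra stage [3, 4]. Without such a stage, recovering Gaussian factors requires the weakest correlation between views to exceed the square of the strongest [4, 5].

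### 1.2 The distribution-matching approach

LeJEPA [6] constrains the whole law of the embedding to be standard Gaussian. Klindt, LeCun and Balestriero [7] proved that it recovers Gaussian factors of equal speed up to a rotation. Their proof uses only the first two moments of the embedding. They also showed that, among additive-noise worlds, only Gaussian ones make the whitened optimum linear. In their control experiments, recovery degrades under unequal speeds and non-Gaussian transitions.

Later work matches the target distribution to the latent geometry [8] or removes the rotation in Gaussian worlds [9]. Gaussian factors of unequal speed are treated in [10], using anisotropic predictors and a regularizer on pairs of embeddings.

Temporally dependent sources can also be identified by other criteria, which fit or test the joint law of several frames [11, 12]. The open question is whether the plain LeJEPA loss, a squared distance with a constraint on single frames, is enough outside Gaussian worlds.

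### 1.3 Contributions

We answer this question positively for independent diffusions. The loss and the constraint are unchanged. Only the sampling of the lag differs.

1. We determine the largest integrated autocorrelation of a Gaussian embedding. At matched width, it is attained exactly by rotations of the Gaussianized factors (Theorem 1).
2. We deduce that uniformly random lags recover the factors, whatever their marginals, drifts, noise profiles and relative speeds (Theorem 2). Encoders need only be measurable.
3. Under a Lipschitz condition, we give an explicit error bound that allows optimization error and non-Markovian nuisance (Theorem 3).
4. For a fixed lag in Gaussian worlds, we raise the tolerated speed ratio from 2 to 3 and show that no constant above 4 is possible (Proposition 4). At large ratios, a fixed lag needs exponentially accurate optimization, while random lags need only polynomial accuracy (Corollary 5).

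## 2 Background

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\gamma_n=\mathcal N(0,I_n)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product.

**Diffusive worlds.** There are $n$ independent, stationary, reversible diffusions $x_1,\dots,x_n$, each on an interval. Factor $i$ has stationary density $p_i$ and Dirichlet form
$$\mathcal E_i(f)=\int d_i\,(f')^2\,p_i ,$$
where $p_i$ and $d_i$ are continuous and positive in the interior. The domain consists of all locally absolutely continuous $f\in L^2(p_i)$ of finite energy. This describes stationary solutions of $dx=\mu(x)\,dt+\sqrt{2d_i(x)}\,dW$, reflected at accessible endpoints. We assume exponential mixing: for some $\lambda>0$,
$$\lambda\operatorname{Var}(f)\le \mathcal E_i(f)\quad\text{for all } i \text{ and } f. \tag{Gap}$$

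**Normal scores.** Let $F_i$ be the distribution function of $x_i$. Define
$$z_i=\Phi^{-1}(F_i(x_i)),\qquad r_i(z_i)=\frac{\varphi(z_i)^2}{d_i(x_i)\,p_i(x_i)^2}.$$
Then $z\sim\gamma_n$, and $z_i$ is a strictly increasing function of $x_i$. In these coordinates, $\mathcal E_i(f)=\mathbb E[f'(z_i)^2/r_i(z_i)]$, so $r_i$ is a local time scale. The process $z(t)$ is in general not Gaussian. An Ornstein–Uhlenbeck (OU) factor of rate $a$ has $r_i\equiv 1/a$.

**Nuisance and observations.** A stationary process $\xi$, independent of $x$, models irrelevant features. For $t>0$, the maximal correlation between $\xi(0)$ and $\xi(t)$ is at most a nonincreasing function $\varrho(t)$. We call
$$\theta=\int_0^\infty\varrho(t)\,dt$$
the memory of the nuisance. The case $\theta=0$ covers absent nuisance and nuisance redrawn for every view.

An observation is any measurable function of $(x,\xi)$ from which $x$ is measurably recoverable. An encoder is therefore a function $h(z,\xi)$, and $h=z$ is available. We write $h_t=h(z(t),\xi(t))$.

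**The learner.** Given a lag distribution $\nu$ on $(0,\infty)$, the population problem is
$$\min_h\ \mathcal L_\nu(h)=\mathbb E_{t\sim\nu}\,\mathbb E|h_t-h_0|^2\quad\text{subject to}\quad h\sim\gamma_n. \tag{JE}$$
We call $h$ *feasible* if it meets the constraint, and measure recovery by
$$\operatorname{err}(h)=\min_{Q\in O(n)}\mathbb E|h-Qz|^2 .$$

**Why second moments cannot suffice.** Take two OU factors of rates $1$ and $a>2$. The Hermite polynomial of degrees $(j,k)$ has mean autocorrelation $\int e^{-(j+ka)t}\,d\nu(t)$. Suppose the constraint is relaxed to zero mean and identity covariance. For every $\nu$, each optimum is then a rotation of $(z_1,(z_1^2-1)/\sqrt2)$, which ignores $z_2$. This is the harmonic effect described in [4]. A general recovery theorem must use more of the Gaussian constraint.

## 3 The Maximal Memory of a Gaussian Embedding

Our first result solves the problem in which all lags receive equal weight. All proofs are in the appendix.

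**Theorem 1.** *Let $\theta=0$ and $\tau=\sum_i\mathbb E\,r_i(z_i)$. Then $\tau\le n/\lambda$. For every $m$ and every encoder with $h\sim\gamma_m$,*
$$\int_0^\infty \mathbb E[h_0\cdot h_t]\,dt\ \le\ \tau .$$
*If $m=n$, equality holds if and only if $h=Qz$ almost surely for some $Q\in O(n)$.*

The bound does not depend on the width $m$. Under whitening, the first $m$ harmonics of a single OU factor of rate 1 have total memory $1+\frac12+\dots+\frac1m$. Under the Gaussian constraint, that factor supplies at most 1, however many coordinates are spent on it. Representing a slow factor repeatedly therefore brings no gain.

## 4 Lag Requirements for Recovering the World

Let $\mathcal L_T$ be the loss (JE) with the lag uniform on $[0,T]$. We call a feasible encoder *$\varepsilon$-good* if $\mathcal L_T(h)\le\mathcal L_T(z)+\varepsilon$. Every feasible encoder within $\varepsilon$ of the infimum is $\varepsilon$-good.

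### 4.1 Random Lags Recover Every Diffusive World

**Theorem 2.** *Let $\theta=0$. Suppose $h^{(k)}$ is $\varepsilon_k$-good for the window $T_k$, with $T_k\to\infty$ and $T_k\varepsilon_k\to0$. Then $\operatorname{err}(h^{(k)})\to0$.*

This is consistent with the converse theorem of [7], since the encoder is linear in the normal scores rather than in the original factors. No method could recover more of an individual factor, because a monotone reparametrization can be absorbed into the observation map.

The rotation can usually be removed. The integrated autocovariance matrix of $Qz$ is $Q\operatorname{diag}(\mathbb Er_i)Q^\top$. If the times $\mathbb Er_i$ are distinct, diagonalizing it as in linear source separation [13] returns the $z_i$ up to sign and order.

### 4.2 Fast Nuisance Is Discarded

Let $r_*=\min_i\inf r_i$. For constant $d_i$, the condition $r_*>0$ says that each map $x_i\mapsto z_i$ is Lipschitz. It holds, for example, for Laplace and logistic laws and for finite Gaussian mixtures.

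**Theorem 3.** *Suppose $\theta<r_*$. Every $\varepsilon$-good encoder satisfies*
$$\operatorname{err}(h)\ \le\ \frac{72}{\lambda\,(r_*-\theta)^2}\Big(\tau e^{-\lambda T}+\frac{T\varepsilon}{2}\Big).$$

Since $\tau\le n/\lambda$, the error per coordinate is controlled by the excess loss per coordinate, independently of $n$.

The theorem also covers embeddings narrower than the world, by treating the faster factors as nuisance. In an OU world with distinct rates, an embedding of width $n$ selects the $n$ slowest factors. This also shows that the threshold $\theta<r_*$ cannot be raised in general: an OU nuisance that is slower than some OU factor takes that factor's place.

**Remark.** If the lag is uniform on $\{\delta,2\delta,\dots,T\}$, the same bound holds with $n\delta$ added inside the parentheses.

### 4.3 A Short Fixed Lag Requires Comparable Speeds

We now consider a fixed lag, OU factors and no nuisance. Let $1>\rho_1\ge\dots\ge\rho_n>0$ be the correlations of the factors at that lag.

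**Proposition 4.**

- *If $\rho_n>\rho_1(2\rho_1-1)$, the minimizers of (JE) are exactly the maps $Qz$ with $Q\in O(n)$.*
- *If $\rho_n<\rho_1(2\rho_1-1)/(2-\rho_1)$, none of these maps is a minimizer.*

Write $\rho_i=e^{-a_it}$. Since $\rho(2\rho-1)<\rho^3$, the first condition holds at every lag when $a_n\le3a_1$. The second holds at all sufficiently short lags when $a_n>4a_1$.

### 4.4 Comparison of Fixed and Random Lags

By Proposition 4, a long fixed lag also gives the correct optimum in an OU world. However, the loss then barely depends on the fast factors.

**Corollary 5.** *Consider two OU factors of rates $1$ and $a\ge6$, without nuisance.*

- *For every fixed lag, either no map $Qz$ is optimal, or some feasible encoder within $2(2/3)^a$ of the optimum has $\operatorname{err}(h)=2$.*
- *For uniform lags, every $\varepsilon$-good encoder has $\operatorname{err}(h)\le72a^2\,(2e^{-T}+T\varepsilon/2)$.*

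> **Key takeaway.** The Gaussian constraint caps the total memory that each factor can supply, and uniform lags make the loss measure that total. Together they recover independent diffusive factors without requiring Gaussian latents or comparable speeds.

## 5 Conclusion

With uniformly random lags, the LeJEPA objective identifies every exponentially mixing world of independent scalar diffusions, up to monotone reparametrization and a rotation.

The guarantees concern the population loss under an exact Gaussian constraint. They do not cover training dynamics, dependent factors, or recovery when the embedding is wider than the number of factors. The exact fixed-lag boundary between the two curves of Proposition 4 also remains open.

---

**Outline of the appendix.**

- Appendix A.1 expresses memory as the energy of a current and proves two estimates for that current.
- Appendices A.2–A.6 prove the results of the main text.
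- Appendix B proves the Gaussian coupling inequality used in A.1.

## A Proofs

### A.1 Memory as the Energy of a Current

Call $r=(r_1,\dots,r_n)$ *admissible* if each $r_i$ is continuous and positive and the forms $\mathbb E[(f')^2/r_i]$ satisfy (Gap). This subsection applies to any admissible $r$.

Let $L_i\ge0$ be the self-adjoint operator of the $i$-th form, acting on coordinate $i$ of $L^2(\gamma_n)$. These operators commute. The semigroup of $z$ is $e^{-tL}$ with $L=\sum_iL_i$, and $L\ge\lambda$ on centered functions. Operators act componentwise on vector-valued functions. For centered $g$, set
$$\mathcal A_r(g)=\langle g,L^{-1}g\rangle=\int_0^\infty\langle g,e^{-tL}g\rangle\,dt .$$

**A core.** Let $\mathcal C$ be the span of the products $\prod_if_i(z_i)$ with $f_i'\in C_c^\infty(\mathbb R)$. It is dense in the form domain of $L$. In one dimension, approximate $f'$ in $L^2(\gamma_1/r_i)$ by test functions, match the means, and use (Gap) for convergence in $L^2$. Tensor products of form cores are then a form core for the sum.

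**One dimension.** For centered $g\in L^2(\gamma_1)$, let
$$(Sg)(s)=\frac1{\varphi(s)}\int_s^\infty g\,\varphi .$$
On normalized Hermite polynomials, $SH_k=H_{k-1}/\sqrt k$. Integration by parts gives
$$\mathbb E[gf]=\mathbb E[f'\,Sg]\qquad\text{whenever } f'\in C_c^\infty. \tag{1}$$
If $u$ is in the domain of $L_i$, then $\mathbb E[f'u'/r_i]=\mathbb E[fL_iu]=\mathbb E[f'\,SL_iu]$ for all such $f$. Hence $u'=r_i\,SL_iu$.

**The current.** On centered functions, the operators $M_i=L_iL^{-1}$ satisfy $0\le M_i\le I$ and $\sum_iM_i=I$. Given a centered $g\in L^2(\gamma_n;\mathbb R^m)$, define
$$u=L^{-1}g,\qquad g_i=M_ig=L_iu,\qquad J_i=S_ig_i ,$$
where $S_i$ is $S$ applied in coordinate $i$. This is well defined because $\mathbb E[g_i\mid z_{-i}]=0$. Applying the one-dimensional identity on each fibre gives
$$\partial_iu=r_iJ_i,\qquad \mathcal A_r(g)=\sum_i\langle u,L_iu\rangle=\sum_i\mathbb E\big[r_i|J_i|^2\big]. \tag{2}$$
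For $g=z$, the current $J_i$ is the $i$-th basis vector. Therefore
$$\mathcal A_r(z)=\sum_i\mathbb Er_i,\qquad \mathbb Er_i=\langle z_i,L_i^{-1}z_i\rangle\le1/\lambda. \tag{3}$$

The Gaussian constraint enters through the following inequality, proved in Appendix B.

**Lemma 6.** *Let $(z,h)$ be any coupling of $\gamma_n$ and $\gamma_m$. Let $f:\mathbb R^n\to\mathbb R^m$ be $C^1$ and Lipschitz. Let $b_i:\mathbb R\to(0,\infty)$ be continuous, bounded, and bounded away from zero. Then*
$$2\,\mathbb E[h\cdot f(z)]\le\sum_i\mathbb E\Big[b_i(z_i)+\frac{|\partial_if(z)|^2}{b_i(z_i)}\Big].$$

In the next two lemmas, $h\sim\gamma_m$, $g=\mathbb E[h\mid z]$, and $J$ is the current of $g$. We write
$$q_i=\mathbb E\big[|J_i|^2\mid z_i\big]^{1/2},\qquad \|J\|^2=\sum_i\mathbb E\,q_i^2 .$$

**Lemma 7.** $\displaystyle\ \mathcal A_r(g)+\sum_i\mathbb E\big[r_i(1-q_i)^2\big]\le\sum_i\mathbb Er_i .$

*Proof.* For $f\in\mathcal C^m$, apply Lemma 6 with $b_i=(\eta+\mathbb E[|\partial_if|^2\mid z_i])^{1/2}$ and let $\eta\downarrow0$. This gives
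$$\langle g,f\rangle\le\sum_iN_i(f),\qquad N_i(f)=\mathbb E\Big[\mathbb E\big[|\partial_if|^2\mid z_i\big]^{1/2}\Big].$$
Each $N_i$ is a seminorm, and Cauchy–Schwarz gives $N_i(f)^2\le\mathbb Er_i\cdot\mathbb E[|\partial_if|^2/r_i]$. The inequality therefore extends to the form domain.

Take $f=u$. By (2),
$$\mathcal A_r(g)=\sum_i\mathbb E[r_iq_i^2]\le\sum_i\mathbb E[r_iq_i].$$
Expanding the square, we conclude that
$$\sum_i\mathbb E[r_i(1-q_i)^2]\le\sum_i\mathbb Er_i-2\mathcal A_r(g)+\mathcal A_r(g).\qquad\square$$

**Lemma 8.** *Let $m=n$ and $\kappa=\min_i\langle z_i,\lambda(L_i+\lambda)^{-1}z_i\rangle\in(0,1]$. Then $\|J\|^2\le\|g\|^2\le n$, and*
$$\operatorname{err}(h)\le\frac{12}{\kappa}\big(n-\|J\|^2\big).$$

*Proof.* **The norm of the current.** Write $g_i=z_iv_i(z_{-i})+w_i$, where $w_i$ contains the Hermite degrees at least 2 in $z_i$. Since $SH_k=H_{k-1}/\sqrt k$,
$$\|J_i\|^2\le\|g_i\|^2-\tfrac12\|w_i\|^2.$$
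Put $s_i=\langle g,M_i(I-M_i)g\rangle\ge0$. Then $\|g\|^2=\sum_i\langle g,M_ig\rangle=\sum_i(\|g_i\|^2+s_i)$. Hence
$$B:=\|g\|^2-\|J\|^2\ \ge\ \tfrac12\sum_i\big(s_i+\|w_i\|^2\big)\ \ge\ 0. \tag{4}$$

**The functions $v_i$ are nearly constant.** Let $L_{-i}=L-L_i$, so that $I-M_i=L_{-i}/(L_i+L_{-i})$. The joint spectral measure of $z_iv_i$ for $(L_i,L_{-i})$ is a product measure. Its second factor puts mass $\operatorname{Var}(v_i)=\|v_i-\mathbb Ev_i\|^2$ on $[\lambda,\infty)$. Thus
$$\kappa\operatorname{Var}(v_i)\le\|(I-M_i)^{1/2}z_iv_i\|^2\le2\langle g_i,(I-M_i)g_i\rangle+2\|w_i\|^2\le2s_i+2\|w_i\|^2. \tag{5}$$

**The linear part of $h$.** Let $A=\mathbb E[hz^\top]$. For $j\ne i$ we have $\mathbb E[g_jz_i]=0$, so the $i$-th column of $A$ is $\mathbb Ev_i$. By (4) and (5),
$$\|g\|^2-|A|_F^2=\sum_i\big(s_i+\|w_i\|^2+\operatorname{Var}(v_i)\big)\le\frac{6B}{\kappa}.$$
Adding $n-\|g\|^2\ge0$ gives $n-|A|_F^2\le(6/\kappa)(n-\|J\|^2)$.

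Both $h$ and $z$ have identity covariance, so the singular values $\sigma_j$ of $A$ lie in $[0,1]$. For an orthogonal polar factor $Q$ of $A$,
$$\mathbb E|h-Qz|^2=2\sum_j(1-\sigma_j)\le2\big(n-|A|_F^2\big).\qquad\square$$

**Separating the nuisance.** Write $h=g(z)+\tilde h$. For fixed $z$, the function $\tilde h(z,\cdot)$ is centered. Condition on $(z(0),z(t))$ and use the independence of $\xi$. The cross terms vanish, and the maximal correlation bound with Cauchy–Schwarz gives
$$\big|\mathbb E[h_0\cdot h_t]-\langle g,e^{-tL}g\rangle\big|\le\varrho(t)\,\big(m-\|g\|^2\big). \tag{6}$$

### A.2 Proof of Theorem 1

The bound $\tau\le n/\lambda$ follows from (3). By (6) with $\varrho=0$, the integrated autocorrelation equals $\mathcal A_r(g)$, which is at most $\tau$ by Lemma 7. By (3), every map $Qz$ attains $\tau$.

Conversely, suppose $m=n$ and equality holds. Since $r_i>0$, Lemma 7 gives $q_i=1$ almost surely. Then $\|J\|^2=n$, and Lemma 8 gives $\operatorname{err}(h)=0$. $\square$

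### A.3 Proof of Theorem 2

**From the loss to the memory.** For feasible $h$,
$$\mathcal L_T(h)=2n-\frac2T\int_0^T\mathbb E[h_0\cdot h_t]\,dt .$$
By (6) and $\langle g,e^{-tL}g\rangle\ge0$, the integral is at most $\mathcal A_r(g)+\theta(n-\|g\|^2)$. For $h=z$, it equals $\tau-\langle z,e^{-TL}L^{-1}z\rangle\ge\tau(1-e^{-\lambda T})$. So for any finite $\theta$, every $\varepsilon$-good encoder satisfies
$$\tau-\mathcal A_r(g)-\theta\big(n-\|g\|^2\big)\ \le\ \Delta:=\tau e^{-\lambda T}+T\varepsilon/2. \tag{7}$$

**Conclusion.** Here $\theta=0$ and $\Delta_k\to0$. By Lemma 7, $\mathbb E[r_i(1-q_i^{(k)})^2]\to0$. Since $r_i>0$, it follows that $q_i^{(k)}\to1$ in probability. Fatou's lemma gives $\liminf_k\|J^{(k)}\|^2\ge n$. The constant $\kappa$ does not depend on $k$, so Lemma 8 finishes the proof. $\square$

### A.4 Proof of Theorem 3

**An auxiliary world.** Set
$$\omega=(r_*-\theta)/2,\qquad c=\theta+\omega,\qquad b_i=r_i-c .$$
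Then $\omega\le b_i\le r_i$, so $b$ is admissible with the same $\lambda$. Let $J^b$ be the current of $g$ computed with $b$ in place of $r$.

**Comparing the two worlds.** We use the standard argument behind Thomson's principle. By (1) and Cauchy–Schwarz, every $f\in\mathcal C^m$ satisfies
$$\langle g,f\rangle=\sum_i\mathbb E[J_i^b\cdot\partial_if]\le\Big(\sum_i\mathbb E\big[r_i|J_i^b|^2\big]\Big)^{1/2}\Big(\sum_i\mathbb E\frac{|\partial_if|^2}{r_i}\Big)^{1/2}.$$
By (2), the first sum on the right equals $\mathcal A_b(g)+c\|J^b\|^2$, which is finite. By density we may take $f=L^{-1}g$, where $L$ is the operator for $r$. Applying Lemma 7 to $b$ then gives
$$\mathcal A_r(g)\le\mathcal A_b(g)+c\|J^b\|^2\le\tau-c\big(n-\|J^b\|^2\big).$$
Lemma 8 gives $n-\|g\|^2\le n-\|J^b\|^2$. Substituting both bounds in (7) yields
$$\omega\big(n-\|J^b\|^2\big)\le\Delta .$$

**Conclusion.** In the world $b$, the energy of $z_i$ is $\mathbb E[1/b_i]\le1/\omega$. Jensen's inequality for the spectral measure shows that the constant of Lemma 8 satisfies $\kappa\ge\lambda\omega/(1+\lambda\omega)$. By (3), $\lambda\omega\le\lambda r_*/2\le1/2$, so $\kappa\ge2\lambda\omega/3$. Lemma 8 for $b$ now gives
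$$\operatorname{err}(h)\le\frac{18\Delta}{\lambda\omega^2}=\frac{72\Delta}{\lambda(r_*-\theta)^2}.\qquad\square$$

For the remark on discrete lags, the integrals in A.3 become right Riemann sums. Both $\langle g,e^{-tL}g\rangle$ and $\varrho(t)$ are nonincreasing, so the upper bound is unchanged. The lower bound for $z$ decreases by at most $n\delta$.

### A.5 Proof of Proposition 4

Expand a feasible encoder as $h=\sum_{\alpha\ne0}\hat h_\alpha H_\alpha$, so that $\sum_\alpha|\hat h_\alpha|^2=n$. The transition operator $P$ satisfies $PH_\alpha=\rho^\alpha H_\alpha$, where $\rho^\alpha=\prod_i\rho_i^{\alpha_i}$. The loss is $2n-2\langle h,Ph\rangle$.

**a) Recovery.** Choose $c$ with $\max\{0,\rho_1(2\rho_1-1)\}<c<\rho_n$, and let $b_i=\rho_i-c$. Theorem 1, applied to the same function $h$ in the OU world of rates $1/b_i$, gives
$$\sum_\alpha\frac{|\hat h_\alpha|^2}{\sum_i\alpha_i/b_i}\le\sum_ib_i. \tag{8}$$
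Let $s,t\in(c,\rho_1]$ with $st>c$. Direct expansion gives
$$(s-c)(t-c)-(st-c)(s+t-2c)=st(1-s)(1-t)-(st-c)^2 .$$
The right side is positive, because
$$\sqrt{st}\,\Big(\sqrt{st}-\sqrt{(1-s)(1-t)}\Big)\le\max\{0,\rho_1(2\rho_1-1)\}<c .$$
Therefore $\frac1{st-c}>\frac1{s-c}+\frac1{t-c}$. Induction on $|\alpha|$ gives
$$\rho^\alpha-c<\Big(\sum_i\alpha_i/b_i\Big)^{-1}\qquad\text{for }|\alpha|\ge2,$$
the case $\rho^\alpha\le c$ being immediate. For $|\alpha|=1$ the two sides are equal. By (8),
$$\langle h,Ph\rangle=cn+\sum_\alpha(\rho^\alpha-c)|\hat h_\alpha|^2\le\sum_i\rho_i ,$$
and the inequality is strict unless $h$ is linear. The feasible linear maps are the orthogonal ones, and they attain the bound.

**b) Failure.** The hypothesis forces $\rho_n<\rho_1$, so $n\ge2$. Let $\partial_i^*=z_i-\partial_i$. For $\psi\in C_c^\infty(\mathbb R^n)$, define a vector field by $v_1=\partial_n^*\psi$ and $v_n=-\partial_1^*\psi$, with all other components zero.

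Since $\sum_i\partial_i^*v_i=0$, the flow $h^s$ of $v$ preserves $\gamma_n$. It satisfies $h^s=z+sv+O(s^2)$ uniformly. Using $\|h^s_i\|=1$ and $(P-\rho_i)z_i=0$, we obtain
$$\langle h^s,Ph^s\rangle-\sum_i\rho_i=\sum_i\langle h_i^s,(P-\rho_i)h_i^s\rangle=s^2\sum_i\langle v_i,(P-\rho_i)v_i\rangle+O(s^3).$$
Take $\psi$ to be $z_1$ times a smooth cutoff of growing radius. Then $(v_1,v_n)\to(z_1z_n,\,1-z_1^2)$ in $L^2$. The coefficient of $s^2$ tends to
$$(\rho_1\rho_n-\rho_1)+2(\rho_1^2-\rho_n)=\rho_1(2\rho_1-1)-\rho_n(2-\rho_1)>0 .$$
So some feasible $h^s$ has a smaller loss than every $Qz$. $\square$

### A.6 Proof of Corollary 5

Write $\rho=\rho_1$, so that $\rho_2=\rho^a$. The function $\chi(\rho)=\log\frac{2\rho-1}{(2-\rho)\rho^5}$ vanishes at $1$. On $[2/3,1)$ it satisfies
$$\rho\chi'(\rho)=\frac1{2\rho-1}+\frac{\rho}{2-\rho}-4<0,$$
so it is positive there. For $\rho\ge2/3$ we thus have $\rho_2\le\rho^6<\rho(2\rho-1)/(2-\rho)$, and by Proposition 4 no $Qz$ is optimal.

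Suppose instead that the maps $Qz$ are optimal, so that $\rho<2/3$. The encoder
$$h=\big(z_1,\ \Phi^{-1}(2\Phi(|z_2|)-1)\big)$$
is feasible. Since $P\ge0$, its excess loss is at most $2\rho_2\le2(2/3)^a$. Since $\mathbb E[hz^\top]=\operatorname{diag}(1,0)$, it has $\operatorname{err}(h)=2$.

The second claim is Theorem 3 with $\lambda=1$, $r_*=1/a$, $\theta=0$ and $\tau\le2$. $\square$

## B The Gaussian Coupling Inequality

For $F\in L^2(\gamma_n;\mathbb R^k)$, let
$$V(F)=\sup\mathbb E[G\cdot F(z)],$$
where the supremum is over couplings of $z\sim\gamma_n$ and $G\sim\gamma_k$. This functional goes back to Fernique [16]. When $F$ takes values in the vertices of a regular simplex, it is proportional to the model isoperimetric profile studied in [17].

We show that $V$ is concave in the Gram kernel of $F$, and obtain Lemma 6 as a tangent inequality. These two statements are tools, and we claim no priority for them. We derive both from the matrix-valued Prékopa theorem.

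### B.1 Matrix-Valued Log-Concavity

A $C^2$ map $M$ from $\mathbb R^N$ to positive definite $d\times d$ matrices is *Nakano log-concave* if, for all $u_1,\dots,u_N\in\mathbb R^d$,
$$\mathcal N_M(u):=\sum_{j,l}u_l^\top(\partial_j\partial_lM)u_j-w^\top M^{-1}w\le0,\qquad w=\sum_j(\partial_jM)u_j .$$
By the chain rule, this property is preserved under precomposition with affine maps. It is also preserved under multiplication by $e^{-W}$ for a convex $C^2$ function $W$, because
$$\mathcal N_{e^{-W}M}(u)=e^{-W}\Big(\mathcal N_M(u)-\sum_{j,l}\partial_j\partial_lW\;u_l^\top Mu_j\Big).$$

**Theorem (Raufi [14]; see also Cordero-Erausquin [15]).** *Let $M(x,y)$ be Nakano log-concave. Suppose that $M$ and its derivatives up to order two are dominated, locally uniformly in $x$, by an integrable function of $y$. Then $x\mapsto\int M(x,y)\,dy$ is Nakano log-concave.*

Suppose $M=\nabla^2\ell$ for a smooth function $\ell$ on $\mathbb R^d$. Derivatives of $\ell$ are symmetric tensors, so $\mathcal N_M(u)$ depends only on the symmetric part $E$ of the matrix $(u_1,\dots,u_d)$. With $D_E=\sum_{j,l}E_{jl}\partial_j\partial_l$,
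$$\mathcal N_M(u)=D_E^2\ell-(\nabla D_E\ell)^\top(\nabla^2\ell)^{-1}\nabla D_E\ell. \tag{9}$$

### B.2 Concavity in the Gram Kernel

**Lemma 9.** *For square-integrable $F_0,F_1$ and $t\in[0,1]$,*
$$V\big(\sqrt{1-t}\,F_0\oplus\sqrt t\,F_1\big)\ge(1-t)V(F_0)+tV(F_1).$$

*Proof.* **Reduction to finitely many values.** We have $|V(F)-V(F')|\le\sqrt k\,\|F-F'\|$, and adding a constant to $F$ does not change $V$. We may therefore assume that $F_0$ and $F_1$ are constant on common cells $0,\dots,d$ of positive probabilities $\pi_0,\dots,\pi_d$, and that both vanish on cell 0.

For such a map $F$, let $K$ be the Gram matrix of its values on cells $1,\dots,d$. Let $X\sim\mathcal N(0,K)$ and $\pi=(\pi_1,\dots,\pi_d)$. Kantorovich duality gives
$$V(F)=v(K):=\inf_{x\in\mathbb R^d}\Big\{\mathbb E\max(0,x_1+X_1,\dots,x_d+X_d)-\pi\cdot x\Big\}.$$
The Gram matrix of the direct sum in the statement is $(1-t)K_0+tK_1$. It thus suffices to show that $v$ is concave.

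**Smoothing.** Define
$$\ell(x)=\log\Big(1+\sum_je^{x_j}\Big),\qquad \ell_K(x)=\mathbb E\,\ell(x+X),\qquad U(K)=\inf_x\{\ell_K(x)-\pi\cdot x\}.$$
Then $0\le U-v\le\log(d+1)$ and $v(s^2K)=s\,v(K)$ for $s>0$. Hence $v(K)=\lim_{s\to\infty}U(s^2K)/s$. Since $\ell$ is Lipschitz, $U$ is continuous. It remains to prove that $U$ is concave on positive definite matrices.

**The Hessian of $\ell$ is Nakano log-concave.** The derivatives of $\ell$ at $x$ are the cumulants of a vector $Y\in\{0,e_1,\dots,e_d\}$ with probabilities proportional to $1,e^{x_1},\dots,e^{x_d}$. Let $\Sigma=\operatorname{Cov}(Y)\succ0$ and $Z=(Y-\mathbb EY)^\top E\,(Y-\mathbb EY)$. The formulas for third and fourth cumulants give
$$\nabla D_E\ell=\operatorname{Cov}(Y,Z),\qquad D_E^2\ell=\operatorname{Var}(Z)-2\operatorname{tr}(E\Sigma E\Sigma).$$
The values of $Y$ are affinely independent, so $Z$ is an affine function of $Y$. Therefore
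$$\operatorname{Var}(Z)=\operatorname{Cov}(Y,Z)^\top\Sigma^{-1}\operatorname{Cov}(Y,Z),$$
and (9) equals $-2\operatorname{tr}(E\Sigma E\Sigma)\le0$.

**Gaussian convolution.** It follows that $(x,y)\mapsto\nabla^2\ell(x+K^{1/2}y)\,e^{-|y|^2/2}$ is Nakano log-concave. All derivatives of $\ell$ of positive order are bounded, so Raufi's theorem applies. Thus $\nabla^2\ell_K$ is Nakano log-concave.

**Conclusion.** The function $\ell_K(x)-\pi\cdot x$ is coercive and has a positive definite Hessian. Its minimizer is therefore unique and smooth in $K$. For symmetric $E$, the heat equation reads $\partial_s\ell_{K+sE}=\frac12D_E\ell_{K+sE}$. Differentiating the minimum twice gives
$$\frac{d^2}{ds^2}U(K+sE)\Big|_{s=0}=\frac14\Big[D_E^2\ell_K-(\nabla D_E\ell_K)^\top(\nabla^2\ell_K)^{-1}\nabla D_E\ell_K\Big],$$
evaluated at the minimizer. By (9), this is at most zero. $\square$

### B.3 Proof of Lemma 6

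Let $\Psi(z)=\sum_i\Psi_i(z_i)$ with $\Psi_i''=b_i$. Define
$$\beta=\sum_i\mathbb E\,b_i(z_i),\qquad \mathcal D=\sum_i\mathbb E\frac{|\partial_if(z)|^2}{b_i(z_i)} .$$
The coupling $G=z$ and Gaussian integration by parts give $V(\nabla\Psi)\ge\mathbb E[z\cdot\nabla\Psi(z)]=\beta$.

**A small perturbation.** We claim that, as $\eta\to0$,
$$V(\nabla\Psi\oplus\eta f)\le\beta+\tfrac12\eta^2\mathcal D+o(\eta^2). \tag{10}$$
Let $b_*=\min_i\inf b_i>0$, and let
$$R(a,y)=\Psi(a)-\Psi(y)-\nabla\Psi(y)\cdot(a-y)\ \ge\ \tfrac12b_*|a-y|^2 .$$
Consider any coupling of $z$ with $(G_0,G_1)\sim\gamma_{n+m}$. Then $\mathbb E\Psi(G_0)=\mathbb E\Psi(z)$. Also $\mathbb E[G_1\cdot f(G_0)]=0$, because $G_0$ and $G_1$ are independent. Hence
$$\mathbb E\big[G_0\cdot\nabla\Psi(z)+\eta\,G_1\cdot f(z)\big]=\beta+\mathbb E\big[\eta\,G_1\cdot(f(z)-f(G_0))-R(G_0,z)\big].$$
The right side is at most $\beta+\eta^2\,\mathbb E\sup_v\Gamma_\eta(v)$, which does not depend on the coupling, where
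$$\Gamma_\eta(v)=\frac{G_1\cdot\big(f(G_0+\eta v)-f(G_0)\big)}{\eta}-\frac{R(G_0,G_0+\eta v)}{\eta^2}.$$

Let $\Lambda$ be the Lipschitz constant of $f$. We have $\Gamma_\eta(0)=0$ and $\Gamma_\eta(v)\le\Lambda|G_1||v|-b_*|v|^2/2$. The supremum may thus be restricted to $|v|\le2\Lambda|G_1|/b_*$, and it lies in $[0,\Lambda^2|G_1|^2/(2b_*)]$.

On that ball, $\Gamma_\eta$ converges uniformly to
$$\sum_i\Big(v_i\,G_1\cdot\partial_if(G_0)-\tfrac12b_i(G_{0,i})\,v_i^2\Big).$$
The maximum of this limit is $\frac12\sum_i(G_1\cdot\partial_if(G_0))^2/b_i(G_{0,i})$, whose expectation is $\mathcal D/2$. Dominated convergence proves (10).

**Conclusion.** Apply Lemma 9 to $F_0=\nabla\Psi$ and $F_1=f$. Using the homogeneity of $V$ and (10) with $\eta^2=t/(1-t)$,
$$(1-t)\beta+tV(f)\le\sqrt{1-t}\,\Big(\beta+\tfrac t2\mathcal D+o(t)\Big)=\beta+\tfrac t2(\mathcal D-\beta)+o(t).$$
Subtracting $\beta$, dividing by $t$ and letting $t\downarrow0$ gives $2V(f)\le\beta+\mathcal D$. Since $\mathbb E[h\cdot f(z)]\le V(f)$, the lemma follows. $\square$
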